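\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\po}{\mathsf{po}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\mo}{\mathsf{mo}}
\newcommand{\hb}{\mathsf{hb}}
\newcommand{\rd}{\mathsf{r}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\snd}{\mathsf{send}}
\newcommand{\mrk}{\mathsf{mark}}
\newcommand{\rcv}{\mathsf{recv}}
\newcommand{\chk}{\mathsf{check}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\Prog}{\mathsf{P}}
\newcommand{\start}{{\triangleright}}
\newcommand{\To}[1]{\xrightarrow{#1}}

\title{A Short Undecidability Proof for\\ RMW-free Reachability under Release/Acquire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Release/Acquire, a concurrent program can have infinitely many configurations even when all its threads are finite-state.
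Abdulla et al.\ (PLDI'19) showed that state reachability in this model is undecidable in the presence of Read-Modify-Write (RMW) operations.
Conrado and Pavlogiannis (POPL'27) recently showed that reads and writes suffice.
Their reduction has twelve threads and twenty locations, and its correctness rests on a long analysis of happens-before paths.

We give a short, self-contained proof of their undecidability theorem, using four threads and four locations.
We keep their idea for detecting a skipped message, and use it in a symmetric construction where all threads run the same loop of four memory operations.
Soundness then follows from a counting argument and two inequalities, and completeness from an explicit table of timestamps.
\end{abstract}

\section{Introduction}\label{sec:intro}

A weak memory model specifies which writes a read may observe when threads do not share a single up-to-date copy of the memory.
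Release/Acquire, a fragment of the C/C++ model~\cite{Batty11}, is among the most studied.
It orders the writes to each location separately, and forbids a thread to read a write once a later write to the same location lies in its causal past.

The basic verification problem for such a model is \emph{state reachability}: given finitely many finite-state threads, does some execution take all of them to their final states?
Abdulla, Arora, Atig and Krishna~\cite{Abdulla19} proved that this is undecidable under Release/Acquire.
They used Read-Modify-Write (RMW) operations to force a reader to observe every value in a sequence of writes, and left open the case of programs without RMWs.
Conrado and Pavlogiannis~\cite{CP27} showed that this case is undecidable too.
Their key discovery is that a sender and a receiver, each assisted by one further thread, can implement a perfect channel with plain reads and writes.
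They combine four such channels to encode Post's Correspondence Problem (PCP).
The resulting program has twelve threads and twenty locations, and showing that its intended execution is consistent takes ten auxiliary lemmas.
We know of no other proof of their theorem.

\paragraph{Our contributions.}
We give a simpler proof, which also needs fewer threads and locations.

\begin{theorem}\label{thm:main}
Under Release/Acquire, state reachability is undecidable for RMW-free programs, even for those with four threads and four memory locations.
\end{theorem}

As in~\cite{CP27}, the finite set of values is part of the input.
The proof relies only on the undecidability of the halting problem and on basic facts about finite automata.

The way we detect a skipped message is due to Conrado and Pavlogiannis~\cite[Section~3.1]{CP27}.
The receiver writes to the channel location before each read, and a second sender and receiver turn any skip into a coherence violation involving such a write.
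We also follow them in giving the first message a special value.
The simplification comes from three changes.
\begin{enumerate}
\item We replace PCP by Turing-machine configurations of fixed length that travel back and forth.
Threads then send and receive at the same rate, so a single handshake serves both the sending and the receiving end of a channel.
All four threads run the same code, and no separate synchronization locations are needed.
\item We show that the handshake loses nothing by counting its reads and writes.
This replaces the induction over counters modulo~$4$ in~\cite{CP27}.
\item We prove consistency one location at a time, by writing down a timestamp for each event and checking single edges.
This replaces the entire analysis of happens-before paths.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CP27}, restricted to reads and writes.

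\paragraph{General notation.}
We write $[n]$ for $\{1,\dots,n\}$.
For binary relations $A$ and $B$, the composition is $A;B$, the inverse is $A^{-1}$, and the transitive closure is $A^+$.
The notation $e\To{A}e'$ means $(e,e')\in A$.

\subsection{Concurrent Programs}

A \emph{program} has finite sets of threads, locations and values.
Each thread $t$ is a finite labeled transition system (LTS), that is, a nondeterministic finite automaton, with one initial and one final state.
Its transitions carry \emph{read labels} $\rd(t,x,v)$ and \emph{write labels} $\wt(t,x,v)$, where $x$ is a location and $v$ is a value.
Since a read label specifies the value read, it acts as a guard.

\subsection{Release/Acquire Semantics}

\paragraph{Execution graphs.}
An \emph{execution graph} $G=\langle E,\po,\rf,\mo\rangle$ consists of a finite set $E$ of labeled events and three relations on it.
The \emph{program order} $\po$ is a union of strict total orders, one on the events of each thread.
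The \emph{reads-from} relation $\rf$ has exactly one edge into each read, coming from a write with the same location and value, and no other edges.
The \emph{modification order} $\mo$ is a union of strict total orders, one on the writes to each location.
\emph{Happens-before} is the relation $\hb=(\po\cup\rf)^+$.

\paragraph{Consistency.}
The graph $G$ is \emph{consistent} if it satisfies three axioms:
\begin{itemize}
\item \emph{irr-hb}: $\hb$ is irreflexive;
\item \emph{write-coherence}: $\mo;\hb$ is irreflexive;
\item \emph{read-coherence}: $\mo;\hb;\rf^{-1}$ is irreflexive.
\end{itemize}
The fourth axiom of Release/Acquire, atomicity, is vacuous without RMWs.
As $\mo$ is total on each location, the two coherence axioms say precisely that, for all distinct writes $w,w'$ to the same location and all reads $r$,
\begin{align}
w\To{\hb}w' \quad&\Longrightarrow\quad w\To{\mo}w', \tag{WC}\label{eq:wc}\\
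w\To{\hb}r \ \text{ and }\ w'\To{\rf}r \quad&\Longrightarrow\quad w\To{\mo}w'. \tag{RC}\label{eq:rc}
\end{align}
In particular, $\mo$ agrees with $\po$ on the writes of one thread to one location.

\paragraph{Reachability.}
A program \emph{reaches its final state} if there is a consistent execution graph in which the labels of each thread, listed in program order, form a word accepted by the LTS of that thread.
\emph{State reachability} asks whether a given program reaches its final state.

\section{Undecidability with Four Threads and Four Locations}\label{sec:undec}

We prove Theorem~\ref{thm:main} by a reduction from the halting problem.
Section~\ref{sec:overview} explains the idea and Section~\ref{sec:reduction} defines the program.
Sections~\ref{sec:sound} and~\ref{sec:complete} prove the two directions of its correctness.

\paragraph{The halting problem.}
Let $\TM$ be a deterministic Turing machine with states $Q$, tape alphabet $\Sigma$, blank $\square\in\Sigma$, and a tape that is infinite to the right.
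We may assume that every instruction moves the head, that no instruction enters the initial state $q_0$, and that the halting state $q_h$ differs from $q_0$.
We say that $\TM$ \emph{halts} if it reaches $q_h$ when started on the leftmost cell of a blank tape.
Whether $\TM$ halts is undecidable (see, e.g.,~\cite{Minsky67}).

Let $\Gamma=\Sigma\cup(Q\times\Sigma)\cup\{\#\}$, which we take to be disjoint from $\{0,1\}$, and let $\start=(q_0,\square)$.
A \emph{configuration} is a word in $\Sigma^*(Q\times\Sigma)\Sigma^*\#$.
It is \emph{initial} if it lies in $\start\square^*\#$, and \emph{halting} if its state is $q_h$.
An instruction that reads $\sigma$ in state $q$, writes $\sigma'$ and enters $q'$ gives one \emph{rule} for each $\gamma\in\Sigma$:
\[
(q,\sigma)\,\gamma\mapsto\sigma'\,(q',\gamma)\ \text{ if it moves right},
\qquad
\gamma\,(q,\sigma)\mapsto(q',\gamma)\,\sigma'\ \text{ if it moves left}.
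\]
For configurations $v$ and $u$, we write $v\vdash u$ if $u$ results from applying a rule to two adjacent letters of $v$.
In that case $|v|=|u|\geq 3$, and $\start$ does not occur in $u$.
A halting run visits finitely many cells, so $\TM$ halts if and only if there is a chain
\begin{equation}\label{eq:chain}
u_0\vdash u_1\vdash\dots\vdash u_k
\qquad\text{with $k\geq 1$, $u_0$ initial and $u_k$ halting.}
\end{equation}

\subsection{Proof Overview}\label{sec:overview}

\paragraph{Computing with channels.}
Two finite automata joined by perfect FIFO channels can simulate a Turing machine~\cite{BZ83}.
In our version, each automaton first sends an initial configuration.
After that, it receives configurations and sends back their successors, letter by letter, until it has sent a halting one.
We call two threads that communicate in this way \emph{peers}.
The difficulty is that, over shared memory, a thread may read a letter twice or skip it.

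\paragraph{Making the channels perfect.}
We run two copies of this system, and call the two copies of a thread \emph{partners} (Figure~\ref{fig:topology}).
Every thread owns one location, its \emph{inbox}, and works in rounds.
In a typical round it \emph{sends} a letter to its peer's inbox, writes a \emph{mark} to its own inbox, \emph{receives} a letter from its own inbox, and \emph{checks} that it can read its partner's mark from the \emph{previous} round.

A mark overwrites the letter last received, so no letter is received twice.
To see why none is skipped, suppose that a thread receives letter number $j$ in round $i$.
That letter overwrites the mark of round $i$.
In round $i+1$, the partner receives a letter and must still be able to read this mark.
But the two senders also check each other's marks, so letter $j$ of one happens before letter $j+2$ of the other.
The partner can therefore receive at most letter $j+1$.
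In this way each of the two partners limits the speed of the other to one letter per round.

\begin{figure}[t]
\centering
\begin{tikzpicture}[thick, thr/.style={draw, minimum size=8mm}]
\node[thr] (a) at (0,1.8) {$t$};
\node[thr] (b) at (4,1.8) {$\bar t$};
\node[thr] (c) at (0,0) {$t'$};
\node[thr] (d) at (4,0) {$\bar t'$};
\draw[<->] (a) -- node[above] {\small letters} (b);
\draw[<->] (c) -- node[below] {\small letters} (d);
\draw[<->, dashed] (a) -- node[left] {\small marks} (c);
\draw[<->, dashed] (b) -- node[right] {\small marks} (d);
\end{tikzpicture}
\caption{The four threads. Peers read each other's letters, and partners read each other's marks.}
\label{fig:topology}
\end{figure}

\subsection{Formal Reduction}\label{sec:reduction}

Given $\TM$, we build a program $\Prog$ with thread set $\{0,1\}^2$ and value set $\Gamma\cup\{0,1\}$.
The \emph{peer} $\bar t$ of a thread $t$ is obtained by flipping its first bit, and the \emph{partner} $t'$ by flipping its second bit.
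Thus $\bar t'$ is both the partner of $\bar t$ and the peer of $t'$.
There is one location $x_t$ for each thread $t$.

\paragraph{Scripts.}
A \emph{script} consists of configurations $u_0,\dots,u_k$ to be sent and $v_1,\dots,v_k$ to be received, for some $k\geq 1$, such that
\[
\text{$u_0$ and $v_1$ are initial},\qquad
v_j\vdash u_j\ \text{ for all $j\in[k]$},\qquad
\text{$u_k$ is halting}.
\]
Its \emph{delay} is $d=|u_0|$ and its \emph{length} is $n=|u_0\cdots u_k|$.
Since $|v_j|=|u_j|$, we can number its letters as
\[
u_0u_1\cdots u_k=a_1\cdots a_n,
\qquad
v_1\cdots v_k=b_{d+1}\cdots b_n,
\]
so that $v_j$ and $u_j$ occupy the same positions.
Every script satisfies
\begin{equation}\label{eq:script}
n-d\geq 3,\qquad b_{d+1}=\start,\qquad a_i=\start\ \text{ only for } i=1.
\end{equation}

\paragraph{The threads.}
Thread $t$ \emph{executes} a script by performing rounds $i=1,\dots,n+1$.
Round $i$ consists of those of the following events whose condition holds, in this order:
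\[
\begin{array}{lll}
\snd_i(t)\colon & \wt(t,\ x_{\bar t},\ a_i) & \text{if } i\leq n,\\[2pt]
\mrk_i(t)\colon & \wt(t,\ x_{t},\ i\bmod 2) & \text{if } i\leq n,\\[2pt]
\rcv_i(t)\colon & \rd(t,\ x_{t},\ b_i) & \text{if } d<i\leq n,\\[2pt]
\chk_i(t)\colon & \rd(t,\ x_{t'},\ (i-1)\bmod 2)\qquad & \text{if } i\geq 2.
\end{array}
\]
The LTS of $t$ accepts exactly the label sequences obtained by executing a script.

Such an LTS can be computed from $\TM$.
Encode a script as the word
\[
(a_1,\bot)\cdots(a_d,\bot)\,(a_{d+1},b_{d+1})\cdots(a_n,b_n).
\]
The blocks that encode a step $v\vdash u$ form the language $D^*BD^*(\#,\#)$, where $D=\{(\sigma,\sigma):\sigma\in\Sigma\}$ and $B$ has one word of length two for each rule.
The conditions on $u_0$, $v_1$ and $u_k$ are also regular, so the encodings of scripts form a regular language.
A finite transducer, which remembers the parity of $i$ and whether $i=1$, turns an encoding into the corresponding label sequence.
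Hence the label sequences form an effectively regular language.
It does not contain the empty word, so it is accepted by an LTS with one initial and one final state.

\subsection{Soundness}\label{sec:sound}

\begin{lemma}\label{lem:sound}
If $\Prog$ reaches its final state, then $\TM$ halts.
\end{lemma}

Fix a consistent execution graph in which every thread $t$ executes a script, say of delay $d_t$ and length $n_t$.
The four scripts need not be equal.
The only writes to $x_t$ are the sends of $\bar t$, which have values in $\Gamma$, and the marks of $t$, which have values in $\{0,1\}$.
So every receive of $t$ reads from a send of $\bar t$, and every check of $t$ reads from a mark of $t'$.
The next two lemmas determine these edges exactly.

\begin{lemma}[Handshake]\label{lem:handshake}
For every thread $t$:
\begin{enumerate}
\item[(a)] $n_t=n_{t'}$, and $\mrk_i(t')\To{\rf}\chk_{i+1}(t)$ for all $i\in[n_t]$;
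\item[(b)] $\snd_j(t')\To{\hb}\snd_\ell(t)$ for all $j,\ell\in[n_t]$ with $\ell\geq j+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two consecutive checks of $t$ read different values, hence different marks of $t'$.
The mark read by the first check happens before the second check.
By~\eqref{eq:rc}, it is $\mo$-before the mark read by the second check, and so belongs to an earlier round.
Thus the $n_t$ checks of $t$ read a strictly increasing sequence among the $n_{t'}$ marks of $t'$, and $n_t\leq n_{t'}$.
Exchanging $t$ and $t'$ gives $n_t=n_{t'}$.
The sequence therefore contains every mark, which proves~(a).
For~(b), take the path
\[
\snd_j(t')\To{\po}\mrk_j(t')\To{\rf}\chk_{j+1}(t)\To{\po}\snd_\ell(t).\qedhere
\]
\end{proof}

\begin{lemma}[No skipping]\label{lem:noskip}
For every thread $t$ and every $j\in[n_t-d_t]$, the $j$-th receive of $t$ reads from $\snd_j(\bar t)$.
\end{lemma}

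\begin{proof}
For each thread $t$ and $i\in[n_t]$, consider the first receive of $t$ in round $i$ or later.
It exists, because $t$ receives in round $n_t$.
Define $f_t(i)$ so that this receive reads from $\snd_{f_t(i)}(\bar t)$.
By~\eqref{eq:script}, the very first receive of $t$ can only read from $\snd_1(\bar t)$, so $f_t(i)=1$ for $i\leq d_t+1$.
The receive that defines $f_t(i)$ follows $\mrk_i(t)$ in program order, so~\eqref{eq:rc} gives
\begin{equation}\label{eq:overwrite}
\mrk_i(t)\To{\mo}\snd_{f_t(i)}(\bar t)\qquad\text{for all } i\in[n_t].
\end{equation}

\emph{Lower bound.}
We first show that
\begin{equation}\label{eq:lower}
f_t(i+1)>f_t(i)\qquad\text{for } d_t<i<n_t.
\end{equation}
Indeed, $\snd_{f_t(i)}(\bar t)\To{\rf}\rcv_i(t)\To{\po}\mrk_{i+1}(t)$.
By~\eqref{eq:wc} and~\eqref{eq:overwrite},
\[
\snd_{f_t(i)}(\bar t)\To{\mo}\mrk_{i+1}(t)\To{\mo}\snd_{f_t(i+1)}(\bar t),
\]
and $\mo$ orders the sends of $\bar t$ by round.

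\emph{Upper bound.}
We next show that
\begin{equation}\label{eq:upper}
f_t(i+1)\leq f_{t'}(i)+1\qquad\text{for } 1\leq i<n_t.
\end{equation}
The right side is defined, since $n_t=n_{t'}$.
Let $\ell=f_t(i+1)$ and $j=f_{t'}(i)$, and suppose that $\ell\geq j+2$.
Then $\ell>1$, so $i+1>d_t$ and $t$ receives in round $i+1$.
Applying~\eqref{eq:overwrite} to $t'$ and Lemma~\ref{lem:handshake}(b) to $\bar t$, we obtain
\[
\mrk_i(t')\To{\mo}\snd_j(\bar t')\To{\hb}\snd_\ell(\bar t)\To{\rf}\rcv_{i+1}(t)\To{\po}\chk_{i+1}(t).
\]
By Lemma~\ref{lem:handshake}(a), the last event of this path reads from the first.
This violates read-coherence.

\emph{Combining the bounds.}
For $d_t<i\leq n_t-2$, using each of~\eqref{eq:lower} and~\eqref{eq:upper} twice gives
\[
f_t(i)<f_t(i+1)<f_t(i+2)\leq f_{t'}(i+1)+1\leq f_t(i)+2.
\]
So any three consecutive receives of $t$ read from three consecutive sends of $\bar t$, in order.
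By~\eqref{eq:script} there are at least three receives, and the first reads from $\snd_1(\bar t)$.
The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Write $u^t_0,\dots,u^t_{k_t}$ and $v^t_1,\dots,v^t_{k_t}$ for the script of $t$.
By Lemma~\ref{lem:noskip}, the word $v^t_1\cdots v^t_{k_t}$ is a prefix of $u^{\bar t}_0\cdots u^{\bar t}_{k_{\bar t}}$.
Each configuration contains $\#$ exactly once, at its end.
So, for every $t$ and $j\in[k_t]$, the configuration $u^{\bar t}_{j-1}$ exists and
\[
u^{\bar t}_{j-1}=v^t_j\vdash u^t_j.
\]
Start at the halting configuration $u^t_{k_t}$ of any thread $t$, and follow this relation backwards, alternating between $t$ and $\bar t$.
After $k_t$ steps we arrive at $u^t_0$ or $u^{\bar t}_0$, both of which are initial.
This gives a chain of the form~\eqref{eq:chain}.
\end{proof}

\subsection{Completeness}\label{sec:complete}

\begin{lemma}\label{lem:complete}
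If $\TM$ halts, then $\Prog$ reaches its final state.
\end{lemma}

\begin{proof}
Take a chain~\eqref{eq:chain} and put $v_j=u_{j-1}$ for $j\in[k]$.
This is a script, and its letters satisfy $b_{i+d}=a_i$ for $i\in[n-d]$.
Let all four threads execute it, which fixes the events and $\po$.

\emph{The reads-from relation.}
For every thread $s$, we set
\[
\mrk_i(s)\To{\rf}\chk_{i+1}(s')\quad(i\in[n]),
\qquad
\snd_i(s)\To{\rf}\rcv_{i+d}(\bar s)\quad(i\in[n-d]).
\]
Each read gets exactly one write, with the same location and value.
The round number increases along $\rf$ and never decreases along $\po$.
Since $\po$ is acyclic, so is $\po\cup\rf$, and irr-hb holds.

\emph{Timestamps.}
Each instance of~\eqref{eq:wc} or~\eqref{eq:rc} involves $\mo$ on a single location.
It therefore suffices to fix an arbitrary thread $t$, define $\mo$ on $x_t$, and verify both conditions there.
For this purpose we give every event $e$ a timestamp $\tau(e)$.
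In round $i$, the timestamps are as follows.
\[
\begin{array}{ccccc}
\toprule
\text{thread} & \snd_i & \mrk_i & \rcv_i & \chk_i\\
\midrule
t & 2i & 2i & 2i+1 & 2i+1\\
t' & 2i-2 & 2i-2 & 2i-2 & 2i-2\\
\bar t & 2(i+d)+1 & 2(i+d)+1 & 2(i+d)+1 & 2(i+d)+1\\
\bar t' & 2(i+d)-2 & 2(i+d)-2 & 2(i+d)-2 & 2(i+d)-1\\
\bottomrule
\end{array}
\]
The writes to $x_t$ are the marks of $t$, with distinct even timestamps, and the sends of $\bar t$, with distinct odd timestamps.
We let $\mo$ order them by timestamp.

Each row is non-decreasing and varies by at most $1$, and it grows by $2$ from one round to the next.
So $\tau$ never decreases along $\po$.
It never decreases along $\rf$ either, as we see by comparing the two ends of each edge:
\[
\begin{array}{ccc}
\toprule
s & \mrk_i(s)\To{\rf}\chk_{i+1}(s') & \snd_i(s)\To{\rf}\rcv_{i+d}(\bar s)\\
\midrule
t & \boxed{2i=2i} & 2i<2(i+2d)+1\\[3pt]
t' & 2i-2<2i+3 & 2i-2<2(i+2d)-2\\[3pt]
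\bar t & 2(i+d)+1=2(i+d)+1 & \boxed{2(i+d)+1=2(i+d)+1}\\[3pt]
\bar t' & 2(i+d)-2<2(i+d)+3 & 2(i+d)-2=2(i+d)-2\\
\bottomrule
\end{array}
\]
Hence $e\To{\hb}e'$ implies $\tau(e)\leq\tau(e')$.
The two boxed entries are the $\rf$-edges on $x_t$.
They show that every read of $x_t$ has the same timestamp as the write it reads from.

\emph{Coherence.}
Let $w$ and $w'$ be distinct writes to $x_t$.
If $w\To{\hb}w'$, then $\tau(w)\leq\tau(w')$.
If $w\To{\hb}r$ and $w'\To{\rf}r$, then $\tau(w)\leq\tau(r)=\tau(w')$.
Since $\tau(w)\neq\tau(w')$, both cases give $w\To{\mo}w'$.
Thus~\eqref{eq:wc} and~\eqref{eq:rc} hold, and the graph is consistent.
\end{proof}

The program $\Prog$ is computable from $\TM$, is RMW-free, and has four threads and four locations.
Lemmas~\ref{lem:sound} and~\ref{lem:complete} therefore prove Theorem~\ref{thm:main}.

\section{Related Work}\label{sec:related}

The closest work is that of Conrado and Pavlogiannis~\cite{CP27}, to whom both the undecidability theorem and the mechanism behind Lemma~\ref{lem:noskip} are due.
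Their proof has been formalized in Lean, while ours has not.
They also show that reachability becomes decidable when both context switches and RMWs are bounded, a separate result that we do not revisit.

Reachability is decidable under TSO and PSO~\cite{Atig10}, and under the strong, weak and localized variants of Release/Acquire~\cite{LB22,SL24}.
The strong variant forbids cycles in $\hb\cup\mo$, and so rejects the execution of Lemma~\ref{lem:complete}, which for $k\geq 2$ contains the cycle
\[
\snd_1(t)\To{\po}\mrk_{2d+1}(t)\To{\mo}\snd_{d+1}(\bar t)\To{\po}\mrk_{d+1}(\bar t)\To{\mo}\snd_1(t).
\]
For the weaker Relaxed model, Conrado, Spengler, Atig and Pavlogiannis~\cite{CSAP26} recently proved that reachability is undecidable with two threads and two locations.

Our other ingredients are classical.
The undecidability of finite automata that communicate over perfect channels goes back to Brand and Zafiropulo~\cite{BZ83}, and the values of our marks are the alternating bit of Bartlett, Scantlebury and Wilkinson~\cite{BSW69}.
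The timestamps in Section~\ref{sec:complete} are modeled on the per-location views in operational presentations of Release/Acquire~\cite{Kang17,Kaiser17}, although we use no result about those presentations.

\section{Conclusion}\label{sec:conclusion}

Four threads that run one loop of two writes and two reads, over four locations, are enough to make reachability under Release/Acquire undecidable.
Our argument uses two threads at each end of a channel, and two locations for each direction.
It leaves open whether RMW-free reachability remains undecidable with fewer threads, or with two or three locations.

\end{document}
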